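# A Sharp Stability Threshold for Noise-Reuse in Online Evolution Strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise-Reuse Evolution Strategies (NRES) lets each worker keep one perturbation for a whole episode, while different workers occupy different time steps of the episode. The method is justified by the variance of a single update. In this work, we ask how many workers NRES needs for the *sequence* of updates to be stable. We answer this for memoryless graphs with strongly convex quadratic losses, where the estimator is unbiased and there is no hysteresis. For dimension $d$ and condition number $\kappa$, the threshold is $\chi d$ workers, where $\chi=(\kappa+1)^2/(4\kappa)$ is the Kantorovich constant. Above it, NRES converges on long episodes at a rate independent of the horizon. Between $d/\chi$ and $\chi d$ workers, there are problems on which it diverges almost surely unless the learning rate shrinks in inverse proportion to the horizon. The instability disappears if the workers resample their noise or, when they outnumber the parameters, run in lockstep.

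## 1 Introduction

Evolution strategies (ES) estimate gradients from loss evaluations alone. This makes them useful for unrolled computation graphs (UCGs) whose derivatives are unavailable or uninformative. Vanilla ES (FullES) waits for an episode of $T$ steps before each update, whereas online methods update after every short truncation window [1, 2, 3].

Li, Harrison, Sohl-Dickstein, Smith and Metz [1] identified NRES as the estimator of least variance in a class of unbiased online methods. Two choices define their training procedure. Each worker *reuses* its noise until its episode ends, and the workers are *step-unlocked*, meaning that they sit at independent positions in the episode. With windows of length $W$, NRES makes $T/W$ updates in the time FullES makes one.

In this work, we ask when these extra updates can be taken at a learning rate that does not shrink with $T$. The variance of one update cannot decide this, because consecutive updates share nearly all of their randomness. Each worker keeps pushing along its own direction to reduce its own current loss. The workers therefore act as players in a game, and the game can be unstable even when all the losses are convex with a common minimizer. Our contributions are as follows:

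- We prove that, for arbitrary Hessians of condition number $\kappa$, the nontrivial spectrum of the NRES update is stable when the number of workers $N$ lies outside $[d/\chi,\chi d]$. Both endpoints are asymptotically sharp.
- Inside this interval, we construct fixed UCGs on which NRES diverges almost surely, although it resamples its noise in every episode.
- We deduce that NRES has a horizon-independent convergence rate on all problems in our class when $N/d>\chi$, and does not when $N/d<\chi$.
- We give a diagonal example in which the error blows up at horizons independent of $d$, and we show that the instability needs both noise-reuse and step-unlocking.

| method | reuses noise? | step-unlocked? | threshold on $N/d$ for a horizon-independent rate |
|---|---|---|---|
| truncated ES (TES) | no | yes | $0$ |
| lockstep NRES | yes | no | $1$ |
| NRES as in [1] | yes | yes | $(\kappa+1)^2/(4\kappa)$ |

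**Table 1:** Worst-case thresholds under Assumption 1, where all three estimators are unbiased.

## 2 Step-Unlocked Noise-Reuse: Background and Related Work

**Problem setup.** A UCG evolves by $s_t=f_t(s_{t-1};\theta)$ with $\theta\in\mathbb R^d$. The objective is the average of the losses $L_t^s(s_t)$ over $t=1,\dots,T$. We take $W=1$, so $T$ counts truncation windows. To separate the effect of noise-reuse from that of stale states, we study graphs without memory.

**Assumption 1.** We have $f_t(s;\theta)=\theta$ and $L^s_t(s)=\frac12s^\top H^{(\lfloor m(t-1)/T\rfloor)}s$. Here $H^{(0)},\dots,H^{(m-1)}$ are real symmetric matrices with $I\preceq H^{(a)}\preceq\kappa I$, and $\kappa>1$.

We call this list a *schedule* with $m$ pieces. These graphs satisfy Assumption 2 of [1]. For $T\ge2\kappa^2$ they also satisfy the hypothesis of its Theorem 9, which gives NRES a smaller variance than FullES at equal cost.

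**Noise-Reuse Evolution Strategies.** Worker $j$ has an *offset* $u_j\in[0,1)$. At update $n$ it processes step $1+((n+\lfloor Tu_j\rfloor)\bmod T)$. Step-unlocked workers draw their offsets independently and uniformly, once, before training. Whenever a worker begins an episode, it *resets* by drawing $\epsilon_j\sim\mathcal N(0,\sigma^2I)$.

If worker $j$ currently sees the Hessian $H_j$, its antithetic estimate is $\sigma^{-2}\epsilon_j\epsilon_j^\top H_j\theta$. Put $x_j=\epsilon_j/(\sigma\sqrt N)$, and let $X,Y\in\mathbb R^{d\times N}$ have columns $x_j$ and $H_jx_j$. An SGD update with learning rate $\eta$ is
$$\theta\leftarrow(I-\eta M)\theta,\qquad M=\sum_{j=1}^Nx_jx_j^\top H_j=XY^\top .\tag{1}$$
We consider $0<\eta\le2$, since exact gradient descent already diverges for $\eta>2$.

**Growth rate.** Let $P_n$ be the product of the first $n$ update matrices. For a fixed schedule and fixed offsets, define
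$$\gamma=\gamma(\eta,T)=\lim_{n\to\infty}n^{-1}\,\mathbb E\log\|P_n\| .$$
The products over successive periods of $T$ updates form a stationary ergodic sequence. By the multiplicative ergodic theorem, $n^{-1}\log\|\theta_n\|\to\gamma$ almost surely for almost every $\theta_0$. So $\gamma<0$ means linear convergence and $\gamma>0$ means exponential divergence.

**Existing analyses.** Li et al. [1] compute the variance of one update at a fixed $\theta$. Vicol [3], who proposed the same estimator under the name ES-Single, sums the estimates over an episode, again at a fixed $\theta$. Neither analysis lets $\theta$ respond to the reused noise. We know of no earlier stability result for (1).

## 3 The Spectrum of a Noise-Reuse Update

The matrix $M$ stays constant until some worker resets or enters a new piece, so we first study its eigenvalues. They need not have positive real part. For example,
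$$x_1=e_1,\quad x_2=e_2,\quad H_1=\begin{pmatrix}2&3\\3&10\end{pmatrix},\quad H_2=\begin{pmatrix}10&3\\3&2\end{pmatrix}\quad\text{give}\quad M=\begin{pmatrix}2&3\\3&2\end{pmatrix},$$
which has the eigenvalue $-1$. We now determine when such behavior can be typical.

Throughout, $d\to\infty$ and $N/d\to\alpha\in(0,\infty)$. Constants $c,C>0$ depend only on $\kappa$ and $\alpha$. We write
$$\chi=\frac{(\kappa+1)^2}{4\kappa},\qquad r=\min(N,d),\qquad\beta=\frac{\min(N,d)}{\max(N,d)} .$$
Let $\bar M$ be $XY^\top$ if $N\ge d$ and $Y^\top X$ otherwise. The spectrum of $M$ consists of the $r$ eigenvalues of $\bar M$ together with $d-r$ zeros. All proofs are in Appendix A.

**Theorem 2.** *Let $\alpha\notin[1/\chi,\chi]$. For all large $d$ and all symmetric $H_1,\dots,H_N$ with $I\preceq H_j\preceq\kappa I$, with probability at least $1-e^{-cd}$,*
$$\|(z+\bar M)^{-1}\|\le C\quad\text{whenever }\operatorname{Re}z\ge-c .$$
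*In particular, every eigenvalue of $\bar M$ has real part greater than $c$.*

**Theorem 3.** *Let $1/\chi<\alpha<\chi$. For large $d$ there is an absolutely continuous law $\nu_d$ on symmetric matrices with two properties.*

1. *$\nu_d(I\preceq H\preceq\kappa I)\ge1-e^{-cd}$.*
2. *If $H_1,\dots,H_N$ are i.i.d. from $\nu_d$, then with probability tending to one $\bar M$ has an eigenvalue with real part at most $-c$.*

**Remark 4.** By the Kantorovich inequality, $1/\chi$ is the smallest possible squared cosine between $x$ and $Hx$. Akemann, Byun and Kang [4] study complex Gaussian $X,Y$ with entrywise correlation $\tau$. They show that the limiting spectrum is an ellipse, which contains the origin in its interior exactly when $\tau^2<\beta$. Setting $\tau^2=1/\chi$ predicts the interval in Theorem 3. Theorem 2 shows that no choice of Hessians, however anisotropic or noncommuting, enlarges this interval.

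## 4 Convergence and Divergence of Noise-Reuse Evolution Strategies

**Unstable updates compound.** An unstable eigenvalue does not by itself imply divergence, since later updates could undo the growth. The next lemma excludes this. Put $\phi_\eta(\lambda)=\eta^{-1}\log|1-\eta\lambda|$ and $\phi_0(\lambda)=-\operatorname{Re}\lambda$. Let $\varphi_\eta(M)$ be the maximum of $\phi_\eta$ over the eigenvalues of $\bar M$. For $s\in[0,1)$, let $M(s)$ be the matrix (1) with worker $j$ in piece $\lfloor m(s+u_j)\rfloor\bmod m$.

**Lemma 5.** *Fix $d,N,m$. The following holds for almost every schedule and offsets. If $\eta_i\in(0,2]$, $\eta_i\to\eta$ and $\eta_iT_i\to\infty$, then*
$$\liminf_i\frac{\gamma(\eta_i,T_i)}{\eta_i}\ge\int_0^1\mathbb E\,\varphi_\eta(M(s))\,ds .$$

Combining this with Section 3 gives our main result.

**Theorem 6.** *Under Assumption 1, the following hold for all large $d$.*

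*(a) If $\alpha>\chi$, then for every schedule, all offsets, all $T$ and all $\eta\le c$,*
$$\gamma\le-c\eta+CmN/T .$$

*(b) If $1/\chi<\alpha<\chi$, there is a schedule with the following property. With probability $1-o(1)$ over step-unlocked offsets, there is a finite $\Lambda$, independent of $\eta$ and $T$, such that*
$$\gamma\ge c\eta\quad\text{whenever }\Lambda/T\le\eta\le2 .$$

*(c) If $\alpha<1/\chi$, then for every schedule, all offsets, all $T$ and all $\eta\le c$,*
$$\gamma\le e^{-cd}\eta+CmN/T .$$

*(d) Whenever $N<d$, we have $\gamma\ge-N/((d-N)T)$.*

Thus the worst-case growth rate is not monotone in the number of workers. On long episodes it is essentially zero for few workers, positive for an intermediate number, and negative for many.

**The online speed-up needs $\chi d$ workers.** Let $\gamma^*(T)=\inf_{0<\eta\le2}\gamma(\eta,T)$ be the rate with a tuned learning rate.

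**Corollary 7.** *Let $d$ be large. If $\alpha>\chi$, then $\limsup_T\gamma^*(T)\le-c$ for every schedule and all offsets. If $\alpha<\chi$, there is a schedule for which $\liminf_TT\gamma^*(T)>-\infty$, with probability $1-o(1)$ over the offsets.*

Above the threshold, NRES asymptotically halves the error every $O(1)$ sequential steps. Below it, NRES can need order $T$ steps, which is the duration of one FullES update.

**Blow-up does not require a horizon that grows with the dimension.** The schedule in Theorem 6(b) has many pieces, and $\Lambda$ depends on $d$. Neither is needed for finite-time blow-up. Let $\kappa\ge2$ be an integer and $m=\kappa+1$. Split the coordinates into $m$ equal blocks. Let $H^{(a)}$ be diagonal, equal to $\kappa$ on block $a$ and to $1$ elsewhere.

**Theorem 8.** *Let $\alpha\in(1/\chi,\chi)$ be rational, and let $d$ and $N=\alpha d$ be multiples of $m$. Run step-unlocked NRES on this schedule from a uniformly random unit vector. For every $\eta>0$ and $B$, there are $n$ and $T_0$ such that $\liminf_d\mathbb E\|\theta_n\|^2\ge B$ for every $T\ge T_0$.*

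This includes the regime $N\ge T$ of the equal-budget comparison in [1].

**Both design choices are needed for the instability.** On our graphs, TES is the update (1) with all noise resampled at every step. Each of its update matrices has the same law as the corresponding matrix of NRES. Lockstep NRES gives all workers the same offset.

**Lemma 9.** *Let $d$ be large and $\eta\le c$. For every $\alpha$, TES satisfies $\gamma\le-\eta/2$. For every $\alpha>1$, lockstep NRES satisfies $\gamma\le-c\eta+Cm/T$.*

Two methods whose individual updates have identical laws can therefore have opposite stability.

## 5 Additional Related Work

**Online gradient estimation.** Cooijmans and Martens [5] stress that successive online estimates are correlated, and they analyze the variance of their sum at fixed parameters. Massé and Ollivier [6] prove local convergence of online recurrent algorithms with decreasing learning rates. The slow-switching limit of the growth rate is known for cooperative linear systems [7]. Our matrices have no such positivity.

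**Non-Hermitian random matrices.** The closest result is [4], discussed in Remark 4. Our proof of Theorem 2 uses the intrinsic freeness theorem of Bandeira, Boedihardjo and van Handel [8], a Fock space factorization in the manner of Lehner [9], and fixed-point equations known from Hermitian Gram matrices [10]. The new step is the sharp inequality (3). The proof of Theorem 3 borrows Gaussian regularization from Śniady [11] and the Hamilton–Jacobi method from Driver, Hall and Kemp [12]. The use of convexity in an imaginary direction in Lemma 5 follows Avila [13].

## 6 Discussion, Limitations, and Future Work

We have shown that noise-reuse and step-unlocking interact in a way that the variance of an update does not reveal. In the worst case over our class, the parallel speed-up of NRES is available above $(\kappa+1)^2d/(4\kappa)$ workers and is lost below that number.

**Limitations.** Our convergence guarantees concern memoryless quadratics and SGD with a constant learning rate. We do not bound $\Lambda$, we do not settle $\alpha=\chi$, and Theorem 6(c) does not assert convergence. We report no experiments and do not claim that the instability occurs in those of [1].

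**Future Work.** Two questions remain: **1)** whether $\Lambda$ can be taken independent of $d$, and **2)** how memory in the graph or an adaptive optimizer moves the threshold.

## Appendix A: Theory and Proofs

Transposes never include conjugation. We write $\log^\pm$ for the positive and negative parts of $\log$, and $o_P(1)$ for a term that tends to zero in probability. By standard Gaussian estimates, when $I\preceq H_j\preceq\kappa I$, the norms $\|X\|$ and $\|Y\|$ have moments bounded in $d$ and are at most $C$ with probability $1-e^{-cd}$. We use two further published results.

**Intrinsic freeness** [8, Theorem 2.1]. Let $Z=A_0+\sum_{k\ge1}g_kA_k$, with self-adjoint $D\times D$ matrices $A_k$ and i.i.d. standard Gaussians $g_k$. Let $Z_{\rm free}=A_0\otimes1+\sum_kA_k\otimes(l_k+l_k^*)$, where the $l_k$ are the creation operators on full Fock space, so that $l_k^*l_{k'}=\delta_{kk'}$. Let $\sigma_Z^2=\|\sum_{k\ge1}A_k^2\|$, and let $v_Z^2$ be the norm of the covariance matrix of the entries of $Z$. With probability at least $1-e^{-t^2}$, every eigenvalue of $Z$ lies within a universal constant times $\sqrt{v_Z\sigma_Z}(\log D)^{3/4}+v_Zt$ of the spectrum of $Z_{\rm free}$.

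**Anti-concentration** [14]. A nonzero real polynomial $Q$ of degree at most $k$ in standard Gaussians satisfies $\mathbb P(|Q|\le\varepsilon\|Q\|_{L^2})\le C_k\varepsilon^{1/k}$.

### A.1 Proof of Theorem 2

Fix $z$ with $\operatorname{Re}z>0$ and $\operatorname{Im}z\ge0$. Let $(z_1,z_2)=(z,1)$ if $N>d$, and $(z_1,z_2)=(1,z)$ if $N<d$. Then $(z+\bar M)^{-1}$ is a diagonal block of the inverse of
$$\mathcal L=\begin{pmatrix}z_1I&X\\-Y^\top&z_2I\end{pmatrix}=(z_1I\oplus z_2I)+\sum_{i,j}g_{ij}A_{ij},\qquad A_{ij}=\frac1{\sqrt N}\begin{pmatrix}0&e_ie_j^\top\\-e_je_i^\top H_j&0\end{pmatrix}.$$

**Step 1: A fixed point.** We solve
$$R^{-1}=z_1I+\frac1N\sum_j\omega_jH_j,\qquad\frac1{\omega_j}=z_2+\frac1N\operatorname{tr}(H_jR).\tag{2}$$
First take $(z_1,z_2)=(z,1)$. Let each $\omega_j$ range over the part of the closed unit disc in the sector $0\le\arg\omega\le\arg z$. The first equation defines an $R$ with numerical range in the conjugate sector. The second then returns values in the original set. Brouwer's theorem gives a solution. When $N<d$, we replace it by $(zR,\omega/z)$, which solves (2) for $(1,z)$.

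In both cases $\operatorname{Re}\omega_j>0$, $\operatorname{Re}(z_2\omega_j)\ge0$ and $\operatorname{Re}\operatorname{tr}(z_1R)\ge0$. Moreover $R=P+iP'$ with $P,P'$ real symmetric, $P\succeq0$, and $P'$ semidefinite.

Expanding $\operatorname{tr}(R^{-1}R)=d$ gives $\sum_jz_2\omega_j-z_1\operatorname{tr}R=N-d$. This bounds the solution:

- If $N>d$, then $|\omega_j|\le1$ and $\sum_j\operatorname{Re}\omega_j\ge N-d$. Hence $\operatorname{Re}R^{-1}\succeq(1-\beta)I$.
- If $N<d$, then $\|R\|\le1$ and $\operatorname{tr}P\ge d-N$. Hence $\operatorname{Re}(1/\omega_j)\ge(d-N)/N$.

So $\mathcal G=R\oplus\operatorname{diag}(\omega_j)$ has norm at most $C$, uniformly in $z$.

**Step 2: The key inequality.** We claim that
$$\Theta:=\frac1{N^2}\sum_j|\omega_j|^2\operatorname{tr}(H_j^2RR^*)\le\chi\beta .\tag{3}$$
For real symmetric $U,V$, define
$$\langle U,V\rangle=\operatorname{tr}(URVR^*)=\operatorname{tr}(UPVP)+\operatorname{tr}(UP'VP').$$
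This form is symmetric and positive semidefinite, and it is nonnegative when $U,V\succeq0$.

Put $U_0=(\operatorname{Re}z_1)I$ and $U_j=(\operatorname{Re}\omega_j)H_j/N$. Their sum is $\operatorname{Re}R^{-1}$, and $R(\operatorname{Re}R^{-1})R^*=P$. For real $b_0,\dots,b_N$ and $V=\sum_{j\ge0}b_jU_j$, the bound $2b_jb_k\le b_j^2+b_k^2$ therefore gives
$$\langle V,V\rangle\le\sum_{j,k\ge0}b_j^2\langle U_j,U_k\rangle=\sum_{j\ge0}b_j^2\operatorname{tr}(U_jP).$$
For $j\ge1$, choose $b_j=1/\operatorname{Re}(1/\omega_j)$. Then $b_j\ge|\omega_j|$ and $b_j\operatorname{Re}\omega_j=|\omega_j|^2$. By (2), $b_j^2\operatorname{tr}(U_jP)=|\omega_j|^2(1-b_j\operatorname{Re}z_2)$. Write
$$q=\sum_j|\omega_j|^2,\qquad w=\langle I,I\rangle=\|R\|_F^2,\qquad h=\frac1N\sum_j|\omega_j|^2\langle H_j,I\rangle .$$
Cauchy–Schwarz for $\langle V,I\rangle$ yields, for every real $b_0$,
$$(h+b_0w\operatorname{Re}z_1)^2\le w\Big(b_0^2\operatorname{Re}z_1\operatorname{tr}P+\sum_j|\omega_j|^2(1-b_j\operatorname{Re}z_2)\Big).\tag{4}$$

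**Case (I): $N>d$.** Take $b_0=0$. The sequences $|\omega_j|^2$ and $1-|\omega_j|$ are oppositely ordered, so Chebyshev's sum inequality gives
$$h^2\le w\sum_j|\omega_j|^2(1-|\omega_j|)\le wq\Big(1-\frac1N\sum_j|\omega_j|\Big)\le\beta wq .$$

**Case (II): $N<d$.** Now (4) gives $(h+b_0w)^2/(q+b_0^2\operatorname{tr}P)\le w$. Maximizing over $b_0$ gives $h^2/q+w^2/\operatorname{tr}P\le w$. Since $w\ge\|P\|_F^2\ge(\operatorname{tr}P)^2/d$, we have $w/\operatorname{tr}P\ge1-\beta$. Again $h^2\le\beta wq$.

Finally, $H_j^2\preceq(\kappa+1)H_j-\kappa I$. With $\xi=\sqrt{wq}/N$,
$$\Theta\le\frac{(\kappa+1)h}N-\frac{\kappa wq}{N^2}\le(\kappa+1)\sqrt\beta\,\xi-\kappa\xi^2\le\chi\beta .$$
This proves (3). By hypothesis, $\chi\beta\le1-c$ for large $d$.

**Step 3: Inverting the free model.** Let $\mathcal A^+=\sum A_{ij}\otimes l_{ij}$ and $\mathcal A^-=\sum A_{ij}\otimes l_{ij}^*$. Equation (2) says that $\mathcal G^{-1}+\sum A_{ij}\mathcal GA_{ij}=z_1I\oplus z_2I$. Hence
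$$\mathcal L_{\rm free}=(1+\mathcal A^-\mathcal G)\,\mathcal G^{-1}\,(1+\mathcal G\mathcal A^+).\tag{5}$$
Define $\Psi(S)=\sum(\mathcal GA_{ij})^*S(\mathcal GA_{ij})$ and $\Psi'(S)=\sum(A_{ij}\mathcal G)S(A_{ij}\mathcal G)^*$. Then $\|(\mathcal G\mathcal A^+)^k\|^2=\|\Psi^k(I)\|$ and $\|(\mathcal A^-\mathcal G)^k\|^2=\|\Psi'^k(I)\|$. For $S=Q\oplus\operatorname{diag}(q_j)$,
$$\Psi(S)=\Big(\tfrac1N\sum_jq_j|\omega_j|^2H_j^2\Big)\oplus\tfrac1N\operatorname{tr}(R^*QR)\,I,$$
$$\Psi'(S)=\Big(\tfrac1N\sum_jq_j|\omega_j|^2\Big)I\oplus\operatorname{diag}\big(\tfrac1N\operatorname{tr}(H_jRQR^*H_j)\big).$$
Thus $\Psi^2(0\oplus I)=\Theta(0\oplus I)$, and $\Psi(I\oplus0)$ is a bounded multiple of $0\oplus I$. The same holds for $\Psi'$ with the blocks exchanged. So both Neumann series converge at a uniform geometric rate, and $\|\mathcal L_{\rm free}^{-1}\|\le C$.

**Step 4: Returning to the Gaussian model.** Let $Z$ be the self-adjoint dilation of $\mathcal L$. Then $\sigma_Z\le C$. Also $v_Z\le C/\sqrt N$, because $\|\sum g_{ij}A_{ij}\|_F^2\le(1+\kappa^2)\sum g_{ij}^2/N$. Intrinsic freeness, with $t$ a small multiple of $\sqrt N$, gives $\|\mathcal L^{-1}\|\le C$ with probability $1-e^{-cd}$.

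The least singular value of $z+\bar M$ is 1-Lipschitz in $z$, invariant under conjugating $z$, and at least $|z|-\|\bar M\|$. A union bound over a fixed finite net of values of $z$ now proves the theorem. ∎

### A.2 Proof of Theorem 3

For a real $r\times r$ matrix $A$, put $f(A,w)=\frac1{2r}\log\det(A^\top A+w^2I)$.

**Lemma 10.** *Fix $w>w'\ge0$. Let $G$ have i.i.d. $\mathcal N(0,t/r)$ entries, with $t$ in a compact subset of $(0,\infty)$. Uniformly over deterministic $B$,*
$$f(B+G,w')\ge f(B,w)-\frac{(w-w')^2}{2t}-o_P(1).$$

*Proof.* Let $Q=(A^\top A+w^2I)^{-1}$. Differentiation gives
$$\nabla_Af=\frac{AQ}r,\qquad\partial_wf=\frac{w\operatorname{tr}Q}r,\qquad\Delta_Af=r(\partial_wf)^2-\frac{\|AQ\|_F^2}r,$$
and $\|AQ\|_F^2\le r/(4w^2)$.

Suppose first that $w'>0$. Let $G_s$ be a matrix Brownian motion with entry variance $s/r$, and let $w_s$ move linearly from $w$ to $w'$ during $[0,t]$. Then
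$$\frac d{ds}\mathbb Ef(B+G_s,w_s)\ge\mathbb E\big[\tfrac12(\partial_wf)^2+\dot w_s\partial_wf\big]-\frac1{8rw_s^2}\ge-\frac{\dot w_s^2}2-\frac1{8rw_s^2}.$$
Integrating proves the bound in expectation, with error $t/(8rww')$. The Gaussian Poincaré inequality bounds the variance by $t/(4r^2w'^2)$.

Both quantities still vanish when $w'$ is $\delta=r^{-3/4}$. For $w'=0$, it therefore suffices to compare $\delta$ with $0$. Let $\rho_k$ be the distance from column $k$ of $A=B+G$ to the span of the other columns. Hadamard's inequality for $I+\delta^2(A^\top A)^{-1}$ gives
$$0\le f(A,\delta)-f(A,0)\le\frac1{2r}\sum_k\log(1+\delta^2/\rho_k^2).$$
Given the other columns, $\rho_k$ is the absolute value of a Gaussian with density $O(\sqrt r)$. Since $\int_{\mathbb R}\log(1+\delta^2/x^2)\,dx=2\pi\delta$, the right side has expectation $O(r^{-1/4})$. ∎

**Step 1: The law $\nu_d$.** Consider a two-point distribution with mean $a$ and variance $b^2$. Placing mass $1/(\kappa+1)$ at $\kappa$ and the rest at $1$ gives $b^2/a^2=\chi-1$. Because $1/\chi<\alpha<\chi$, we can move both points slightly into $(1,\kappa)$ and keep
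$$b^2\min(\alpha,1)>a^2|\alpha-1| .\tag{6}$$
Let $D$ be diagonal with these two values in these proportions, up to rounding. Let $\nu_d$ be the law of $ODO^\top+\varepsilon E$. Here $O$ is Haar orthogonal, and $E$ is an independent Gaussian orthogonal ensemble (GOE) matrix with off-diagonal variance $1/d$. Property 1 holds for a small fixed $\varepsilon>0$.

Condition on $X$. By rotation invariance, $O_jDO_j^\top x_j=a_jx_j+b_j\|x_j\|\zeta_j$, with $\zeta_j$ uniform on the unit sphere of $x_j^\perp$. Concentration on the sphere gives $\max_j(|a_j-a|+|b_j-b|)=o_P(1)$. We realize $\zeta_j$ by projecting and normalizing an independent $\mathcal N(0,I/N)$ vector.

The vector $\varepsilon E_jx_j$ is Gaussian with covariance $\varepsilon^2(\|x_j\|^2I+x_jx_j^\top)/d$, and $N\|x_j\|^2/d\to1$ uniformly in $j$, in probability. We can therefore split off an independent $\mathcal N(0,\varepsilon^2I/(2N))$ summand. Outside an event of vanishing probability, this gives
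$$Y=aX+b'Z_1+\mathcal E+b''Z_2,\qquad b'^2=b^2+\varepsilon^2/2,\quad b''^2=\varepsilon^2/2 .$$
Here $X,Z_1,Z_2$ are i.i.d., and $Z_2$ is independent of $(X,Z_1,\mathcal E)$. The error $\mathcal E$ is a sum of boundedly many matrices distributed like $X$, each multiplied by a diagonal matrix of norm $o_P(1)$. Hence $\|\mathcal E\|=o_P(1)$.

Take a thin singular value decomposition $X=U\Sigma V^\top$. Then $\bar M$ has the same eigenvalues as
$$K=\Sigma V^\top Y^\top U=\Sigma(a\Sigma+G_1+\mathcal E'+G_2),\qquad\|\mathcal E'\|=o_P(1).$$
The entries of $G_i$ are i.i.d. $\mathcal N(0,t_i/r)$, with $t_1=b'^2r/N$ and $t_2=b''^2r/N$. The matrix $G_1$ is independent of $X$, and $G_2$ is independent of $(X,G_1,\mathcal E')$. Let $t=\lim(t_1+t_2)$, so that $t\ge b^2\min(1,1/\alpha)$.

**Step 2: The determinant is large.** The spectral distribution of $\Sigma^2$ converges to a Marchenko–Pastur law $\mu$ with $\int x^{-1}d\mu=\alpha/|\alpha-1|$, which is infinite at $\alpha=1$. By (6) and monotone convergence, some $s>0$ satisfies $t\int x(s+ax)^{-2}d\mu>1$. So for some small $w>0$,
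$$\delta_0:=\frac12\int\log\Big(1+\frac{w^2x}{(s+ax)^2}\Big)d\mu-\frac{w^2}{2t}>0 .$$
Write $s+K=\Sigma(B+G_1+\mathcal E'+G_2)$ with $B=s\Sigma^{-1}+a\Sigma$, and put $w'=wt_2/(t_1+t_2)$. Apply Lemma 10 to $G_1$, from $w$ to $w'$. Adding $\mathcal E'$ changes $f(\cdot,w')$ by at most $\|\mathcal E'\|/(2w')$. Then apply Lemma 10 to $G_2$, from $w'$ to $0$. The two costs sum to $w^2/(2(t_1+t_2))$, so
$$\tfrac1r\log|\det(s+K)|\ge\tfrac1r\log\det(s+a\Sigma^2)+\delta_0-o_P(1).\tag{7}$$

**Step 3: A stable spectrum would make it small.** For every fixed $k$,
$$\tfrac1r\operatorname{tr}K^k-\tfrac1r\operatorname{tr}(a\Sigma^2)^k=o_P(1).\tag{8}$$
To see this, drop $\mathcal E'$ and condition on $X$ with $\|X\|\le C$. Each remaining word contains $G=G_1+G_2$ but not $G^\top$. Gaussian integration by parts writes its expected trace as a bounded number of terms $\frac{t_1+t_2}r\mathbb E\operatorname{tr}(B_1B_2^\top)=O(1)$, where $B_1,B_2$ are subwords. The trace has variance $O(1)$ by the Poincaré inequality. This proves (8).

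By Runge's theorem, $\log(s+\lambda)$ is a uniform limit of polynomials on $\{|\lambda|\le C,\ \operatorname{Re}\lambda\ge-s/2\}$. On the event that this set contains the spectra of $K$ and $a\Sigma^2$, (8) makes the two normalized log-determinants in (7) differ by $o_P(1)$. This event therefore has vanishing probability. Both matrices have norm at most $C$ with probability tending to one, so $K$ has an eigenvalue with real part below $-s/2$ with probability tending to one. ∎

### A.3 Proof of Lemma 5

**Lemma 11.** *Let $F$ be a complex polynomial of degree at most $k$ in real standard Gaussians, with $\|F\|_{L^2}\ge b>0$ and $\|F-1\|_{L^4}\le\delta$. Then $\|\log^-|F|\|_{L^2}\le C_{k,b}\,\delta$.*

*Proof.* Where $|F-1|\le1/2$, we have $\log^-|F|\le2|F-1|$. The complementary event has probability at most $(2\delta)^4$. Anti-concentration, applied to the real or imaginary part of $F$, bounds $\|\log^-|F|\|_{L^4}$ in terms of $k$ and $b$. Hölder's inequality finishes the proof. ∎

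We first work with complex noise. For $h\in[0,1]$, replace each noise vector $x$ by $x\cosh h+ix'\sinh h$, where $x'$ is an independent copy of $x$. For $h>0$ this law has a density on $\mathbb C^d$. Write $\mathbb E_h$ and $\gamma_h$ for the resulting expectation and growth rate.

The polynomial $F=\det(I-\eta M)$ has constant term $1$ and lies in a fixed finite-dimensional space, so its $L^2$ norm is bounded below. Also $\|F-1\|_{L^4}=O(\eta)$. Lemma 11 and the bound $\|A^{-1}\|\le\|A\|^{d-1}/|\det A|$ give
$$\big\|\log^+\|(I-\eta M)^{-1}\|\big\|_{L^2}\le C_{d,N}\,\eta\qquad(0<\eta\le2,\ 0\le h\le1).\tag{9}$$

Assume that $u_j-u_{j'}\notin\frac1m\mathbb Z$ for $j\ne j'$. For large $T$, the workers then change pieces one at a time, in a fixed cyclic order. Call the interval between consecutive resets an *epoch*, and fix one of the $N$ epochs of a period. During it $X$ is constant. Let $x_*$ be the column that was just redrawn.

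The epoch consists of segments $k=1,\dots,q$, with matrices $M_k=XY_k^\top$ and lengths $\ell_k$, where $\ell_k/T\to p_k>0$. For $k\ge2$,
$$M_k-M_{k-1}=x_{j(k)}x_{j(k)}^\top D_k,\qquad D_k=H^{(a+1)}-H^{(a)}\text{ for some }a .$$

**Step 1: Genericity.** For a simple eigenvalue $\lambda_k$ of $M_k$, let $\mathbf l_k,\mathbf r_k$ be left and right eigenvectors with $\mathbf l_k^\top\mathbf r_k=1$. Let $\dot\lambda_k$ be its derivative under $x_*\mapsto\zeta x_*$ at $\zeta=1$. Call a pair $(X,\text{schedule})$ *regular* if each $M_k$ has $r$ distinct nonzero eigenvalues and, for every choice of $\lambda_k$ among them:

- (R1) $\mathbf l_k^\top x_j\ne0$ for all $j,k$;
- (R2) $x_{j(k)}^\top D_k\mathbf r_{k-1}\ne0$ for $k\ge2$;
- (R3) $\sum_{k\in J}p_k\dot\lambda_k\ne0$ for every nonempty $J$.

Since $(\lambda_k-\lambda_{k-1})\mathbf l_k^\top\mathbf r_{k-1}=\mathbf l_k^\top(M_k-M_{k-1})\mathbf r_{k-1}$, conditions (R1) and (R2) imply $\mathbf l_k^\top\mathbf r_{k-1}\ne0$.

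A regular pair exists. Take a real $X$ of rank $r$ with distinct singular values, whose corresponding right singular vectors have no zero entries. Take $H^{(a)}=(1+\varepsilon a)I$. As $\varepsilon\to0$, the eigenvectors tend to left singular vectors $\mathbf u$ of $X$, with $\mathbf u^\top x_j\ne0$, and $\dot\lambda\to2(\mathbf u^\top x_*)^2>0$. So (R1)–(R3) hold for small $\varepsilon>0$.

Regularity is open in the usual topology on complex pairs. Its complement is constructible by Chevalley's theorem. A constructible set that is not dense lies in a hypersurface. Hence, for almost every real schedule, almost every complex $X$ is regular. Fix a schedule for which this holds in all $N$ epochs.

Scaling $X$ by $\zeta$ multiplies every $\lambda$ and $\dot\lambda$ by $\zeta^2$. For regular $X$, the following therefore hold at almost every multiple of $X$, and hence at almost every $X$:

- (R4) $\phi_\eta$ takes distinct finite values on the nonzero eigenvalues of each $M_k$;
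- (R5) $\sum_{k\in J}p_k\dot\lambda_k/(1-\eta\lambda_k)\ne0$ for all choices of $\lambda_k$ and all nonempty $J$.

Call such an $X$ *good*. From now on, $\lambda_k$ is the nonzero eigenvalue that maximizes $\phi_\eta$. Put $S_k=\sum_{k'\ge k}p_{k'}\phi_\eta(\lambda_{k'})$ and $S_{q+1}=0$. In Steps 2 and 3 we fix the columns other than $x_*$ so that almost every $x_*$ is good.

**Step 2: Fresh noise excites the top mode.** We show that for each $v\ne0$, we have $\mathbf l_1^\top v\ne0$ for almost every $x_*$.

Write $M_1=M'+x_*x_*^\top H$. Almost every $x_*$ satisfies $x_*^\top Hv\ne0$ and has almost all its multiples good. For such an $x_*$, the rational function $\psi(\lambda)=x_*^\top H(\lambda-M')^{-1}v$ is nonzero. Its zeros and the eigenvalues of $M'$ form a finite set. By (R3), the nonzero eigenvalues of $M'+\zeta^2x_*x_*^\top H$ avoid this set for all but countably many good multiples $\zeta x_*$. At the remaining good multiples,
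$$\mathbf l_1^\top v=\zeta^2(\mathbf l_1^\top x_*)\,\psi(\lambda_1)\ne0 .$$
Fubini's theorem proves the claim.

**Step 3: Growth over one epoch.** Let $\mathcal P_k=(I-\eta_iM_q)^{\ell_q}\cdots(I-\eta_iM_k)^{\ell_k}$. The *rate* of a sequence of vectors $V_i$ means $\lim_i(\eta_iT_i)^{-1}\log\|V_i\|$. We claim that every sequence of unit vectors $v_i$ has a subsequence along which $\mathcal P_1v_i$ has rate at least $S_1$, for almost every $x_*$. We may assume $v_i\to v$.

Let $\Pi_k$ project onto $\ker M_k$ along $\operatorname{ran}X$, and put $\Pi_0=I$. Since $M_k\Pi_k=0$, telescoping gives
$$\mathcal P_1v_i=\sum_{k=1}^q\mathcal P_k(\Pi_{k-1}-\Pi_k)v_i+\Pi_qv_i .\tag{10}$$
By (R4), $(1-\eta_i\lambda_k)^{-\ell_k}(I-\eta_iM_k)^{\ell_k}\to\mathbf r_k\mathbf l_k^\top$ on $\operatorname{ran}X$, and consecutive overlaps are nonzero. Consequently, if $w_i\to w$ in $\operatorname{ran}X$ and $\mathbf l_k^\top w\ne0$, then $\mathcal P_kw_i$ has rate $S_k$. By Step 2, the first term of (10) has rate $S_1$. If $N\ge d$, all other terms vanish and the claim follows.

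Let $N<d$ and $2\le k\le q$. The vector $(\Pi_{k-1}-\Pi_k)v_i$ lies in $\operatorname{ran}X$. Applying $M_k$ shows that it equals $f_k(v_i)w_k$, where
$$f_k(v)=x_{j(k)}^\top D_k\Pi_{k-1}v,\qquad w_k\in\operatorname{ran}X,\quad M_kw_k=x_{j(k)} .$$
By (R1), $\mathbf l_k^\top w_k\ne0$. Also put $f_{q+1}(v)=\Pi_qv$.

As functions of $x_*$, the $f_k(v_i)$ form a bounded sequence in a finite-dimensional space of rational functions. Pass to a subsequence along which they either vanish identically or, after normalization, converge to a nonzero rational function. We may also assume that the normalizing constants have a rate $-a_k\in[-\infty,0]$. This rate does not depend on $x_*$. For almost every $x_*$, term $k$ of (10) then has rate $S_k-a_k$, with $a_1=0$.

For $k\ne k'$, (R4) and (R5) show that near each good $x_*$, the function $S_k-S_{k'}$ is the real part of a holomorphic function with nonzero derivative. Its level sets are therefore null. So for almost every $x_*$ the finite rates in (10) are distinct, and the sum has the largest of them. This proves the claim.

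**Step 4: Summing over epochs.** Fix $h>0$ and $\varepsilon>0$. For almost every value of the other columns, Step 3 implies
$$\sup_{\|v\|=1}\mathbb P_{x_*}\big((\eta_iT_i)^{-1}\log\|\mathcal P_1v\|<S_1-\varepsilon\big)\to0 .$$
At the start of an epoch, $x_*$ is independent of the pair consisting of $\theta$ and the other columns. Dominated convergence and the $L^2$ bound (9) show that $\log\|\theta\|$ increases over the epoch by at least $\eta_iT_i(\mathbb E_hS_1-o(1))$ in expectation, uniformly over periods. Summing over epochs gives
$$\liminf_i\frac{\gamma_h}{\eta_i}\ge\int_0^1\mathbb E_h\varphi_\eta(M(s))\,ds .\tag{11}$$

**Step 5: Returning to real noise.** Replace every noise vector by $x\cos\zeta+x'\sin\zeta$. Then $\log\|P_n\|$ is subharmonic and $2\pi$-periodic in $\zeta$, so its average over $\operatorname{Re}\zeta$ is convex in $\operatorname{Im}\zeta$. By Gaussian rotation invariance, the noise at $\zeta=t+ih$ has the law used in $\mathbb E_h$, for every real $t$. Hence $\mathbb E_h\log\|P_n\|$ is convex in $h$, and so is $\gamma_h$.

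Since $\gamma_1\le\eta_i\mathbb E_1\|M\|\le C_{d,N}\eta_i$, convexity gives
$$(1-h)\gamma_0\ge\gamma_h-hC_{d,N}\eta_i .$$
Combine this with (11) and let $h\to0$. The function $\varphi_\eta$ is continuous in $X$. Its negative part is uniformly integrable, by (9) if $\eta>0$ and by $\varphi_0\ge-\|M\|$ if $\eta=0$. Fatou's lemma completes the proof. ∎

### A.4 Proof of Theorem 6

**Parts (a) and (c).** Work on the event of Theorem 2, intersected with $\|X\|,\|Y\|\le C$. Integrate the resolvent of $\bar M$ around the boundary of $\{\operatorname{Re}\lambda\ge c,\ |\lambda|\le C^2+1\}$. On this contour, $|1-\eta\lambda|^2\le1-2c\eta+(C^2+1)^2\eta^2$. For small $\eta$, after adjusting constants,
$$\|(I-\eta\bar M)^\ell\|\le Ce^{-c\eta\ell}\quad\text{for all }\ell .$$
If $N<d$, it follows that
$$(I-\eta M)^\ell=I-\eta X\sum_{k<\ell}(I-\eta\bar M)^kY^\top$$
has norm at most $C$. Off the event, we use $\log\|(I-\eta M)^\ell\|\le\eta\ell\|M\|$.

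Thus $\mathbb E\log\|(I-\eta M)^\ell\|$ is at most $C-c\eta\ell$ in case (a), and at most $C+e^{-cd}\eta\ell$ in case (c). A period splits into at most $mN$ segments on which $M$ is constant. Submultiplicativity of the norm gives both claims.

**Part (b).** We first show that $\|\varphi_\eta(M)^-\|_{L^2}\le C$, uniformly in $d$, in $\eta\in[0,2]$ and in admissible $H_j$. The case $\eta=0$ is immediate. For $\eta>0$, put $F=\frac1r\operatorname{tr}(I-\eta\bar M)^2$, so that $\varphi_\eta(M)\ge(2\eta)^{-1}\log|F|$.

Let $\bar H=\frac1N\sum_jH_j$ and $\tau=\operatorname{tr}\bar H=\mathbb E\operatorname{tr}M$. Isserlis' theorem gives
$$\mathbb E\operatorname{tr}M^2\ge\operatorname{tr}\bar H^2+\frac1{N^2}\sum_j(\operatorname{tr}H_j)^2\ge\tau^2\Big(\frac1d+\frac1N\Big)=\frac{(1+\beta)\tau^2}r .$$
With $\xi=\eta\tau/r$, we get $\mathbb EF\ge1-2\xi+(1+\beta)\xi^2\ge\beta/(1+\beta)$. The polynomial $F$ has degree four, and $\|F-1\|_{L^4}\le C\eta$. Lemma 11 gives the required bound.

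Now draw $m=d^3$ pieces independently from $\nu_d$, and let $c_0$ be the constant in Theorem 3. Given the schedule and offsets, let $\delta$ be the average over $s$ of the probability that $M(s)$ has no eigenvalue with real part at most $-c_0$. For each $s$, the workers occupy distinct pieces with probability at least $1-N^2/m$. Theorem 3 therefore gives $\mathbb E\delta\to0$.

The schedule satisfies Assumption 1 with probability $1-o(1)$, and its law has a density. So we can fix an admissible schedule for which Lemma 5 holds at almost all offsets and $\delta=o_P(1)$ over the offsets.

An eigenvalue with real part at most $-c_0$ has $\phi_\eta\ge c_1:=\frac12\log(1+2c_0)$ for all $\eta\in[0,2]$. With probability $1-o(1)$ over the offsets,
$$\int_0^1\mathbb E\varphi_\eta(M(s))\,ds\ge c_1(1-\delta)-C\sqrt\delta\ge c_1/2\quad\text{for all }\eta\in[0,2].$$
Suppose no $\Lambda$ works with $c=c_1/4$. Then there is a sequence with $\eta_iT_i\to\infty$ and $\gamma(\eta_i,T_i)<c_1\eta_i/4$. A subsequence along which $\eta_i$ converges contradicts Lemma 5.

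**Part (d).** Updates do not change the distance from $\theta$ to $\operatorname{ran}X$. At a reset, deleting the old column cannot decrease this distance. Adding the fresh column multiplies its square by a $\mathrm{Beta}(k/2,1/2)$ variable, where $k=d-N$. With $\psi$ the digamma function, the expected change in log-distance is at least
$$\tfrac12\big(\psi(\tfrac k2)-\psi(\tfrac{k+1}2)\big)\ge\tfrac12\big(\psi(\tfrac k2)-\psi(\tfrac k2+1)\big)=-1/k .$$
There are $N$ resets in every $T$ updates, and $\|\theta\|$ is at least this distance. ∎

### A.5 Proof of Corollary 7

For $\alpha>\chi$, apply Theorem 6(a) with a fixed $\eta$. For $\alpha<1$, apply Theorem 6(d). For $1\le\alpha<\chi$, Theorem 6(b) gives $\gamma>0$ when $\eta\ge\Lambda/T$. For smaller $\eta$, (9) gives $\gamma\ge-C_{d,N}\Lambda/T$. ∎

### A.6 Proof of Theorem 8

Let $M$ have exactly $N/m$ workers in each piece. By Wick's formula, $\frac1d\mathbb E\|(I-\eta M)^n\|_F^2$ is a finite sum over pairings. Crossing pairings contribute $O(1/d)$. Noncrossing pairings depend only on the block proportions, and their sum is the free moment
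$$b_n=\frac1d\sum_i\|(1-\eta M_{\rm free})^n\,e_i\otimes\Omega\|^2 .$$
Here $\Omega$ is the Fock vacuum, and $M_{\rm free}$ replaces each $g_{ij}$ in $XY^\top$ by $l_{ij}+l_{ij}^*$. We show that $b_n$ is unbounded.

We have $\frac1N\sum_jH_j=aI$ with $a=2\kappa/(\kappa+1)$, and $\frac1N\sum_jH_j^2=\kappa I=\chi a^2I$. Take $(z_1,z_2)=(z,1)$ with $z>0$. Then (2) is solved by $R=\rho I$ and $\omega_j=\omega$, where
$$1/\rho=z+a\omega,\qquad1/\omega=1+a\rho/\alpha .$$
These are the Marchenko–Pastur equations. So $\rho$ is real-analytic on $(0,\infty)$, and $a\omega\rho=1-z\rho$ tends to $\min(1,\alpha)$ as $z\to0$ and to $0$ as $z\to\infty$. Therefore $\Theta(z)=\frac\chi\alpha(1-z\rho)^2$ tends to $\chi\beta>1$ at zero and to $0$ at infinity. It equals $1$ at some $z_0>0$.

In this example $\Psi^2(I\oplus0)=\Theta(I\oplus0)$. For large $z$, expand the inverse of (5) on $e_i\otimes\Omega$. The operator $\mathcal A^-$ annihilates the vacuum, distinct Fock levels are orthogonal, and only even levels lie in the first block. Hence
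$$\Phi(z):=\frac1d\sum_i\|(z+M_{\rm free})^{-1}e_i\otimes\Omega\|^2=\frac{\rho^2}{1-\Theta}.$$
Suppose $b_n$ were bounded. Then the series $\eta\sum_n(1+\eta z)^{-n-1}(1-\eta M_{\rm free})^ne_i\otimes\Omega$ would extend $\Phi$ real-analytically to $(0,\infty)$. The identity $(1-\Theta)\Phi=\rho^2$ would persist there, which is impossible at $z_0$.

Choose $n$ with $b_n>B+1$, and compare the first $n$ updates of NRES with $(I-\eta M)^n$. The workers that reset, change piece, or must be reassigned to balance the pieces make up an expected fraction $O(mn/T)+o(1)$. So $P_n-(I-\eta M)^n$ has expected rank $d\,(O(mn^2/T)+o(1))$. Its operator norm has moments bounded independently of $d$ and $T$. By Cauchy–Schwarz,
$$\limsup_d\tfrac1d\,\mathbb E\|P_n-(I-\eta M)^n\|_F^2\to0\quad\text{as }T\to\infty .$$
Since $\mathbb E\|\theta_n\|^2=\frac1d\mathbb E\|P_n\|_F^2$, the theorem follows. ∎

### A.7 Proof of Lemma 9

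For TES, $M$ is independent of the current $\theta$ given the offsets, and $\mathbb EM\succeq I$. So for $\eta\le c$,
$$\mathbb E\|(I-\eta M)\theta\|^2\le(1-2\eta+C\eta^2)\|\theta\|^2\le(1-\eta)\|\theta\|^2 .$$
Iterating and applying Jensen's inequality gives $\gamma\le-\eta/2$.

In lockstep, $M=XX^\top H$ for a single $H$. Conjugation by $H^{1/2}$ turns it into the symmetric matrix $H^{1/2}XX^\top H^{1/2}\succeq\lambda_{\min}(XX^\top)I$. For $\alpha>1$, we have $\lambda_{\min}(XX^\top)\ge c$ with probability $1-e^{-cd}$, so the conclusion of Theorem 2 holds. The proof of Theorem 6(a) then applies with $m$ segments per period. ∎
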